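# Learning What to Withhold: A Threshold at Four Operations for Defenses Against Decomposition Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that cannot tell which users pool their answers must withhold some operation of every protected task from everyone. The known security and utility frontiers for this setting assume that the defender knows which operations benign users need least. We ask whether the defender can learn this while it is defending, given that a released answer cannot be recalled. For Poisson traffic with unknown rates, we compare its false blocks with those of the best fixed blocklist. When tasks have $k$ operations each and share none, the optimal ratio is exactly $1+\sum_{j<k}1/j$, and a global capability ledger attains it. When tasks share operations, there is a threshold. Every catalogue with $n$ operations and at most three per task admits a policy with zero attack success and ratio $O(\log n)$, although the ledger's ratio can be $\Omega(\sqrt n)$. With four operations per task, there are catalogues on which every causal policy has ratio $\Omega(n^{1/7})$. This lower bound survives even if each task may be completed with any fixed probability below one.

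## 1 Introduction

A decomposition attack obtains the parts of a harmful task through separate, permissible requests. Sun et al. [1] study services that cannot link these requests to one actor. For tasks with disjoint operations, they show that the optimal attack success rate (ASR) under a budget of $B$ benign blocks is $\max\{0,1-B/D\}$. Here $D$ adds up the benign demand for the least requested operation of each task. Their theorem assumes that the defender knows the relative demands, or a least requested operation of each task.

A service that has just registered new tasks may not have this knowledge. It can observe demand, but every observation is a request that needs an immediate decision. Blocking the request harms a benign user. Allowing it removes that operation from every future blocklist, because the answer may now belong to an attacker. We ask how much it costs to learn demand under this constraint.

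**Theoretical analysis.** We give the defender the task catalogue, exact request semantics, a clock, and unlimited computation, and we hide the request rates. The *price of unknown demand* is the best ratio to $D$ that one policy can guarantee for all rates. The natural candidate is the global ledger of [1], which allows a request unless it would complete a task. Sun et al. measure a ratio of 1.31 between this ledger and an offline optimum on their benchmark. They also find that sharing operations across tasks lowers the offline cost. Our results show that sharing can put this lower cost far out of reach for a defender that must learn.

**Contributions.**

1. *An exact price for disjoint tasks.* We determine the optimal ratio for every task size and prove that the ledger attains it.
2. *A logarithmic price for three operations.* We give a policy with ratio $O(\log n)$ under arbitrary sharing, independently of traffic volume.
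3. *A polynomial price for four operations.* We construct explicit catalogues on which every policy has ratio $\Omega(n^{1/7})$.

Thus, under arbitrary sharing, demand can always be learned at subpolynomial cost exactly when tasks have at most three operations.

## 2 Background and Related Work

### 2.1 Stateful defense and inference control

We take the hidden pooling model, the hitting-set view of safety, and the ledger from Sun et al. [1]. They observe that causality can add cost, but give no general bound on the ratio. Other defenses try to recover the missing links by clustering or retrieval [2, 3]. La Malfa et al. [4] bound the state and queries that an exact online monitor needs. Their construction of a helpful monitor assumes that the answers benign users need are safe to give. In our setting, benign requests jointly complete tasks, so some must be refused.

Withholding the last item of a sensitive set also appears in database inference control [5], and Nabar et al. [6] study how often a query auditor refuses. We know of no competitive analysis under unknown demand in that literature.

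### 2.2 Greedy covers and online covering

The closest mathematical result is due to Veldt [7]. He proves that if a graph's vertices are ordered by sampling in proportion to weight, the complement of the greedy independent set is an expected 2-approximate vertex cover. In our terms, the ledger has ratio at most 2 when all tasks have two operations. We adapt his symmetry argument in Lemma 1. Theorem 1 extends the constant 2 to larger disjoint tasks and proves it optimal among all policies. Theorems 2 and 3 treat larger tasks with sharing, where the greedy rule fails.

Online covering with random order or with samples [8, 9] has known costs and arriving constraints. Here the constraints are known and the costs are hidden. The admission control algorithms of Alon, Azar, and Gutner [10] also minimize rejections, but may revoke accepted requests.

Our proofs use the edge packing of Bar-Yehuda and Even [11] and deferred sampling in the style of Karger, Klein, and Tarjan [12]. Hiding one nearly induced matching among many is an idea from streaming lower bounds [13].

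## 3 Problem Formulation and Threat Model

### 3.1 Tasks and benign requests

A *catalogue* $H$ is a nonempty family of *tasks*. Each task is a subset, of size at least two, of a set $V$ of $n$ *operations*. The *rank* of $H$ is its largest task size. A *transversal* is a set of operations that meets every task.

During a campaign $(0,1]$, benign requests for the operations arrive as independent Poisson processes with rates $c_v\ge1$. This lower limit corresponds to the assumption in [1] that each operation has at least one matched control. Write $c(S)=\sum_{v\in S}c_v$ and
$$D=\min\{c(S):S\text{ is a transversal}\}.$$
This is the expected number of blocks under the best fixed blocklist.

### 3.2 Defender and attacker capabilities

A *policy* knows $H$ but not $c$. It sees the time and operation of each request and immediately allows or blocks it, possibly at random. An operation is *released* once any request for it is allowed.

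Identities are unlinkable, so any collection of answers may belong to one coalition. We therefore call a task *completed* when all its operations are released. A policy is *safe* if it completes no task on any request sequence, including adversarial ones. This is zero ASR for every hidden access partition, in the terminology of [1].

The *ledger* locks an operation when it becomes the only unreleased operation of some task. It blocks exactly the requests for locked operations, and is therefore safe.

### 3.3 Utility metric

Let $B$ be a policy's expected number of blocks on benign traffic. The price of unknown demand is
$$\kappa(H)=\inf_{\text{safe policies}}\ \sup_{c\in[1,\infty)^V}\ \frac{B}{D}.$$

**Proposition 1 (Basic bounds).** *The ledger satisfies $B\le nD$. At rank $k$, every safe policy satisfies $B\ge D/(2k8^k)$, even if it sees the entire request stream in advance.*

At bounded rank, knowing the rates is therefore as good as knowing the future, up to a constant factor. Any unbounded price is caused by ignorance of the rates. Appendix A.1 gives the proof.

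## 4 The Price of Unknown Demand

We begin with disjoint tasks, which is the setting of the frontiers in [1]. We then allow arbitrary sharing, first at rank three and then at rank four.

### 4.1 Disjoint tasks

Let $\eta_k=1+\sum_{j=1}^{k-1}1/j$.

**Theorem 1 (Exact price without sharing).** *If the tasks are disjoint and have at most $k$ operations, the ledger satisfies $B\le\eta_kD$. If they all have exactly $k$ operations, then $\kappa(H)=\eta_k$.*

To see where the harmonic sum comes from, suppose a task has one rare operation and $k-1$ popular ones. A new operation is requested, leaving $j$ unrequested. Allowing it adds about $1/j$ expected future blocks, because it might be the rare one. Blocking it costs one at once, so caution does not help. Appendix A.2 proves both bounds.

Tasks in the benchmark of [1] have at most six operations, for which $\eta_6<3.29$.

### 4.2 Shared tasks with three operations

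Sharing is harmless at rank two by Veldt's theorem. At rank three it defeats the ledger.

**Proposition 2 (Failure of the ledger).** *There are catalogues of rank three on which the ledger has $B=\Omega(\sqrt n)\,D$.*

*Proof.* Take the tasks $\{x,u_i,w_i\}$ for $i\le m$, with all rates one, so $D=1$. With probability $\Omega(m^{-1/2})$, operation $x$ is requested by time $1/(2\sqrt m)$ while no pair $\{u_i,w_i\}$ has been fully requested. The ledger then releases $x$. Except with probability $e^{-\Omega(m)}$, at least $m/4$ pairs are fully requested by time 1. Once $x$ is released, each such pair forces a block. ∎

A better policy must sometimes block a request that is still safe to answer. Ours has two parts. A *screen* labels each request as passed or held, and a *guard* makes the final decision.

**The guard.** Each operation is open, released, or locked, and all start open. The *conflict graph* $G$ joins $x$ and $w$ if $\{x,w\}$ is a task, or if $\{u,x,w\}$ is a task for some released $u$.

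Requests for released operations are allowed, and requests for locked operations are blocked. A request for an open operation $x$ first locks every open neighbor of $x$ in $G$. It is then allowed if and only if the screen passes it.

**The screen.** The screen processes all requests and ignores the guard. For $t\in\{1/2,1/4,\dots\}$, *phase $t$* is the interval $(t,2t]$. Phases are alternately called even and odd.

Every operation owns two tokens for even phases and two for odd phases. It is *available* if it has an unspent token of the current parity and has spent none in the current phase.

At the start of phase $t$, let $P$ be the requests that arrived in $(t/2,3t/4]$ and $Q$ those that arrived in $(3t/4,t]$. Mark them all unused. A *pair of $x$* is an ordered pair $(u,w)$ such that $\{x,u,w\}$ is a task of size three. Fix an order on all pairs. A request for $x$ is handled by the first step that applies.

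1. If some pair $(u,w)$ of $x$ has an unused request for $u$ in $P$ and an unused request for $w$ in $Q$, take the first such pair. Mark the earliest such request in each list as used, and hold $x$. We call these three requests a *match*.
2. If some pair $(u,w)$ of $x$ has an unused request for $u$ in $P$ and $w$ is available, spend a token of one such $w$ and hold $x$. The request for $u$ stays unused.
3. Pass $x$.

Let $\sigma$ be the first time at which every transversal has received at least $n$ requests. Let $\widehat T$ be a transversal whose $n$th request arrives at $\sigma$. After $\sigma$ the screen *freezes*: it holds exactly the requests for operations in $\widehat T$.

**Theorem 2 (Logarithmic price at rank three).** *On every catalogue of rank at most three, this policy is safe and satisfies $B=O(D\log n)$ for all rates. The implied constant is absolute.*

The main difficulty is that a token meant to protect an operation of the optimal blocklist can be spent by an unrelated request. At rank three, a token of $w$ is spent only after both other operations of a task have been requested. If $w$ is outside the optimal blocklist, one of those two requests must be inside it. Such requests are scarce, which limits the loss. Appendices A.3 to A.5 give the proof.

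### 4.3 Shared tasks with four operations

For odd $r\ge3$, let $m=r^6$. We define a catalogue $H_r$. Its *basic operations* form three disjoint copies of $\mathbb Z_m$. A triple $(z_1,z_2,z_3)$, with one entry from each copy, is *admissible* if
$$z_1+z_2+z_3\in\{0,\dots,r-1\}\pmod m.$$
Adding multiples of $(1,1,-2)$ partitions the $rm^2$ admissible triples into $rm$ *lines*. Since $m$ is odd, each line uses every basic operation exactly once.

Each line $\Lambda$ has one further operation, its *key* $a_\Lambda$. The tasks are the sets $\{a_\Lambda,z_1,z_2,z_3\}$ with $(z_1,z_2,z_3)\in\Lambda$. There are $n=(r+3)r^6$ operations.

**Theorem 3 (Polynomial price at rank four).** *For each $q\in[0,1)$ there is $\alpha_q>0$ such that the following holds for all sufficiently large odd $r$. Suppose that a policy for $H_r$ completes each task with probability at most $q$ under every rate vector. Then, for some rate vector,*
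$$B\ge\alpha_q\,n^{1/7}D.$$
*In particular, $\kappa(H_r)=\Omega(n^{1/7})$.*

We make $r^2$ random triples of one hidden line popular. An informed defender protects them all by withholding that line's key. When the key is first requested, however, the defender has typically seen at most one operation of each popular triple. Every line explains these observations equally well. The defender must either block requests for a constant fraction of all keys or risk releasing the important one. Appendix A.6 gives the proof.

The construction also shows where the fourth operation is used. It needs $rm^2$ distinct tuples of $3m$ basic operations. That is a sparse set of triples, but for large $r$ it exceeds the number of pairs.

## 5 Discussion and Limitations

A small measured premium for the ledger on disjoint tasks is consistent with Theorem 1. It gives no guarantee for a catalogue in which operations recur across tasks. An evaluation should therefore report the overlap between its tasks and the source of its demand estimates.

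Two gaps remain. The worst price at rank three lies between $\eta_3=5/2$ and $O(\log n)$, and we do not know whether it is bounded. At rank four, it lies between $\Omega(n^{1/7})$ and $n$.

Our lower bounds concern a defender without historical traffic, and they use operations that are requested about once per campaign. They are worst-case constructions and make no claim about natural catalogues. For $q>0$, Theorem 3 lets the coalition hold any released answer. It does not cover the weaker requirement in which the attacker receives only one uniformly chosen occurrence of each operation.

Our safety guarantees hold against arbitrary requests and retries. The utility guarantees assume Poisson traffic, so they do not cover an attacker who injects requests to cause false blocks. Finally, the freezing rule requires solving a hitting-set problem. Without that rule the policy runs in polynomial time, and the same proof gives $B=O(D\log(nD))$.

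## 6 Conclusion

Knowledge of benign demand is worth exactly a harmonic factor when tasks are disjoint. Under arbitrary sharing, it is worth at most a logarithmic factor for tasks of three operations, and it can be worth a polynomial factor for tasks of four.

## References

[1] B. Sun, Z. Zhao, X. Liu, Y. Cao, and C. Xiao. Decomposition attacks across unlinkable identities: Limits of stateful defenses for LLM services. arXiv:2608.17445, 2026.

[2] D. Brown et al. Stateful online monitoring catches distributed agent attacks. arXiv:2605.31593, 2026.

[3] D. Liao, Y. Wang, F. Shi, and Y. Yu. Cross-session decomposition attacks: Scaling risk and intent-aligned retrieval defense. arXiv:2608.27945, 2026.

[4] E. La Malfa et al. Reflections and fragments: Securing LLMs against sequential mosaic attacks. arXiv:2610.05346, 2026.

[5] J. Staddon. Dynamic inference control. In *DMKD*, 2003.

[6] S. U. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, and R. Motwani. Towards robustness in query auditing. In *VLDB*, 2006.

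[7] N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.

[8] A. Gupta, G. Kehne, and R. Levin. Random order online set cover is as easy as offline. In *FOCS*, 2021.

[9] A. Hebbar, R. Kumar, R. Levin, J. Naor, and D. Panigrahi. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889, 2026.

[10] N. Alon, Y. Azar, and S. Gutner. Admission control to minimize rejections and online set cover with repetitions. arXiv:0803.2842, 2008.

[11] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2), 1981.

[12] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

[13] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

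## Appendix A: Proofs and Formal Details

We call $c(S)$ the *weight* of $S$. Let $T$ be a transversal of weight $D$, and call a request for one of its operations a *$T$-request*. We extend the Poisson processes beyond time 1 when convenient.

Operations are locked at stopping times. The expected number of requests for locked operations is therefore at most the expected weight of the final locked set.

### A.1 Proof of Proposition 1

The ledger locks $v\notin T$ only if some $T$-request precedes the first request for $v$. This has probability $D/(D+c_v)$, so $v$ contributes at most $D$ to the expected locked weight. The operations of $T$ contribute at most $D$ together. Hence $B\le nD$.

For the second claim, take a maximal vector $(y_e)_{e\in H}\ge0$ with $\sum_{e\ni v}y_e\le c_v$ for all $v$. The operations with equality form a transversal, so $\sum_ey_e\ge D/k$. Let $N_v$ count the requests for $v$, and put $y'_e=y_e\min_{v\in e}(N_v/c_v)$. Then $\sum_{e\ni v}y'_e\le N_v$.

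The operations that a safe policy never releases form a transversal, so it blocks at least $\sum_ey'_e$ requests. Since $c_v\ge1$, the Paley–Zygmund inequality gives $\Pr(N_v\ge c_v/2)\ge1/8$. Thus $\mathbb Ey'_e\ge y_e/(2\cdot8^k)$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** It suffices to treat one task $\{1,\dots,k\}$, with $c_1$ smallest. Let $X_v$ be the time of the first request for $v$, and let $\ell$ maximize $X_v$ over $v\ne1$. Only the operation with the latest first request can be locked. Since $X_1$ is independent of the other times,
$$B\le c_1+\mathbb E\big[c_\ell\mathbf 1\{X_1<X_\ell\}\big]\le c_1+c_1\mathbb E[c_\ell X_\ell]\le c_1\Big(1+\mathbb E\max_{v\ne1}c_vX_v\Big).$$
The $c_vX_v$ are independent unit exponentials, so the right side is $\eta_kc_1$.

**Lower bound.** In one task, choose a uniformly random *rare* operation with rate 1, and give the others rate $\lambda$. Put $\theta=\lambda^{-1/2}$ and let $\lambda\to\infty$. All error terms below are uniform over policies.

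For $1\le j<k$, *step $j$* is the request after which exactly $j$ operations remain unrequested for the first time. Let $E_j$ be the event that step $j$ occurs by time $\theta$ and the rare operation is among those $j$. Let $F_j$ be the event that step $j$ occurs by time $\theta$ and requests the rare operation. We have $\Pr(E_j)=1-o(1)$.

The total rate does not depend on which operation is rare. The likelihood of a trace when $v$ is rare is therefore proportional to $\lambda^{-N_v}$, where $N_v$ counts the requests for $v$ in that trace. Writing $a_j=\Pr(E_j,\text{ step }j\text{ is allowed})$, we obtain
$$\Pr(F_j,\text{ step }j\text{ is allowed})=\frac{a_j}{j\lambda}.$$
The $F_j$ are disjoint, so the rare operation is released by time $\theta$ with probability at least $\sum_ja_j/(j\lambda)$.

Let $M_0$ be the smallest request count in $(\theta,1]$ over all operations, and $M_1$ the smallest over the operations that are not rare. The pair $(M_0,M_1)$ is independent of the rare operation's identity and of the trace up to $\theta$. Moreover, $\mathbb EM_0=1-o(1)$ and $\mathbb EM_1=(1-o(1))\lambda$.

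A safe policy blocks at least $M_0$ requests after $\theta$, and at least $M_1$ if it has released the rare operation. Averaging over the rare operation gives
$$B\ge\sum_{j=1}^{k-1}(1-a_j)+1+\sum_{j=1}^{k-1}\frac{a_j}{j}-o(1)\ge\eta_k-o(1),$$
while $D=1$. For several tasks, choose the rare operations independently. The traffic of the other tasks then acts as private randomness, and the bounds add. ∎

### A.3 The guard

Let $\operatorname{vc}(G)$ be the minimum weight of a vertex cover of the final conflict graph.

**Lemma 1.** *With any causal screen, the guard is safe and its expected locked weight is at most $4\,\mathbb E\operatorname{vc}(G)$.*

*Proof.* Suppose a task is completed, and its last two operations to be released are $x$ and then $w$. When $x$ was released, it was adjacent to $w$ in $G$. So $w$ was locked by then, a contradiction.

For the analysis, maintain values on the edges of $G$. When an edge appears, raise its value from zero until, at one of its endpoints $v$, the incident values sum to $c_v$. Let $C$ be the set of operations at which this equality holds. Then $C$ only grows, depends only on the past, and always covers $G$. Its final weight is at most twice the total edge value, hence at most $2\operatorname{vc}(G)$.

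At any time, let $\mathcal O$ be the set of ordered pairs $(x,w)$ of adjacent open operations. The weight of operations locked while outside $C$, and the weight of those locked while inside $C$, grow at expected rates
$$\sum_{(x,w)\in\mathcal O,\ w\notin C}c_xc_w\qquad\text{and}\qquad\sum_{(x,w)\in\mathcal O,\ w\in C}c_xc_w.$$
If $w\notin C$ then $x\in C$. Reversing pairs shows that the first sum is at most the second. Integrating over time, the expected locked weight is at most twice the expected final weight of $C$. ∎

### A.4 One phase of the screen

In this subsection, run the screen without freezing. For phase $t$, define:

- $K_t$, the number of $T$-requests in $(t/2,2t]$, so $\mathbb EK_t=3Dt/2$;
- $S_t$, the operations outside $T$ that spent both tokens of this parity before the phase;
- $W_t$, the operations $w\notin T$ such that some request reaches Step 2 with a pair $(u,w)$ for which $P$ has an unused request for $u$;
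- $\mathcal G_t$, the information consisting of all $T$-requests, all requests up to time $t/2$, and all requests in $(t,2t]$.

The previous phase of the same parity ends at $t/2$, so $\mathcal G_t$ determines $S_t$. Every operation outside $T$ that spends a token in phase $t$ belongs to $W_t$. Also, $W_t$ is empty when $K_t=0$, because $T$ meets every task.

**Lemma 2.** *There is a random set $U_t$ such that $T\cup S_t\cup W_t\cup U_t$ meets every pair of every request passed in phase $t$, and*
$$\mathbb E[c(W_t)\mid\mathcal G_t]\le4K_t/t,\qquad\mathbb E[c(U_t)\mid\mathcal G_t]\le16K_t/t.$$

*Proof.* Condition on $\mathcal G_t$ throughout, and put $h=t/4$. For operations outside $T$, the requests in $P$ and $Q$ remain independent Poisson processes on intervals of length $h$. Matches use disjoint requests, and each contains a $T$-request. There are therefore at most $K_t$ matches.

To *scan* an operation in one list means to reveal its process, from where we last stopped, up to its next request or the end of the interval. If $\xi$ is exponential with rate $c_v$, then $c_v\mathbb E\min(\xi,b)=\Pr(\xi\le b)$. Hence, if a bounded number of adaptive scans reveals total length $\ell_v$ for each $v$,
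$$\mathbb E\sum_vc_v\ell_v=\mathbb E[\text{number of requests found}].\tag{1}$$
Given what was revealed, the remaining parts are independent Poisson processes.

**Scanning $Q$.** Reveal $P$ and simulate Step 1, which does not depend on tokens. For each request, go through its pairs $(u,w)$ in order until a match occurs. Scan $w\notin T$ in $Q$ only when $P$ has an unused request for $u$.

Every request found is used at once in a match, so at most $K_t$ are found. Every $w\in W_t$ is scanned to the end. Equation (1) gives $h\,\mathbb Ec(W_t)\le K_t$.

**Scanning $P$.** Start again from $\mathcal G_t$ and reveal $Q$ instead. Simulate the same matches, now scanning $u\notin T$ in $P$ only when $Q$ has an unused request for $w$. As before, the revealed lengths satisfy
$$\mathbb E\sum_{u\notin T}c_u\ell_u\le K_t.\tag{2}$$
Let $\mathcal F$ be the information at the end of this simulation, and let $P'$ be the unrevealed requests of $P$. These stay unused throughout the phase. Given $\mathcal F$, their counts are independent Poisson variables with means $\mu_u=c_u(h-\ell_u)$.

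The information $\mathcal F$ determines which requests reach Step 2. Let $y_1,\dots,y_\nu$ be the $T$-requests among them, so $\nu\le K_t$. Let $W^0$ consist of $S_t$ and those $w$ that enter $W_t$ through a pair $(u,w)$ with $u\in T$. This set is also determined by $\mathcal F$.

For $A\subseteq\{1,\dots,\nu\}$ and $u\notin T$, define
$$\Gamma_A(u)=\{w\notin T\cup W^0:(u,w)\text{ is a pair of }y_j\text{ for some }j\in A\}.$$
Let $R_A$ be the union of $\Gamma_A(u)$ over the operations $u$ requested in $P'$, and put
$$U(A)=\{u\notin T:\Gamma_A(u)\not\subseteq R_A\}.$$
Let $A^*$ index the requests $y_j$ that pass, and set $U_t=U(A^*)$. By the definition of $W_t$, we have $R_{A^*}\subseteq W_t$.

**The covering property.** Consider a pair $(u,w)$ of a passed request, with $u,w\notin T$ and $w\notin W^0$. The request must be a $T$-request, so $w\in\Gamma_{A^*}(u)$. Then either $w\in R_{A^*}\subseteq W_t$ or $u\in U_t$. Every other pair meets $T\cup S_t\cup W_t$.

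**The weight of $U_t$.** We first show that
$$|R_{A^*}|\le\nu.\tag{3}$$
Each $w\in R_{A^*}$ was unavailable when some $y_j$ passed. Since $w\notin S_t$, it spent a token in this phase, to hold a request for some $x$ through a pair $(u',w)$. Since $w\notin W^0$, we have $u'\notin T$. As also $w\notin T$, it follows that $x\in T$. So the held request is one of $y_1,\dots,y_\nu$. Each of these spends at most one token, which proves (3).

Now condition on $\mathcal F$ and fix $A$. Give the requests of $P'$ independent uniform labels in $[0,1]$, and build $R_A$ in label order. Let $J_s$ count the requests with label at most $s$ that enlarge the union.

The intensity $\phi(s)$ of $J$ is the total $\mu$-mass of the operations that would enlarge the current union. Thus $\phi(s)\ge\mu(U(A))$, and $J_1\le|R_A|$. The process $2^{-J_s}\exp(\frac12\int_0^s\phi)$ is a martingale with mean one, so
$$\mathbb E\big[e^{\mu(U(A))/2}\,\mathbf 1\{|R_A|\le\nu\}\mid\mathcal F\big]\le2^\nu.$$
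Summing over the $2^\nu$ sets $A$ and using (3) gives $\mathbb E[e^{\mu(U_t)/2}\mid\mathcal F]\le4^\nu$. By Jensen's inequality,
$$\mathbb E[\mu(U_t)\mid\mathcal F]\le2\nu\ln4\le3K_t.$$
Finally, $h\,c(U_t)\le\mu(U_t)+\sum_uc_u\ell_u$. With (2), this gives $h\,\mathbb Ec(U_t)\le4K_t$. ∎

### A.5 Proof of Theorem 2

By Lemma 1, it suffices to bound both the expected number of holds and $\mathbb E\operatorname{vc}(G)$ by $O(D\log n)$. The sets $S_t,W_t,U_t$ still refer to the screen without freezing, which agrees with the actual screen up to time $\sigma$.

**Freezing.** For nonempty $S\subseteq V$, let $Z_S$ be $c(S)$ times the arrival time of the $n$th request for $S$. It is a sum of $n$ unit exponentials, so $\Pr(Z_S>y)\le2^ne^{-y/2}$. Hence $Z=\max_SZ_S$ satisfies $\Pr(Z>y)\le4^ne^{-y/2}$ and $\mathbb EZ^3=O(n^3)$. For $n\ge2$, the gamma density also gives $\mathbb EZ_T^{-3/2}=O(n^{-3/2})$.

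Since $\sigma$ is the maximum of $Z_S/c(S)$ over transversals, $Z_T/D\le\sigma\le Z/D$. Thus $c(\widehat T)\le Z/\sigma\le DZ/Z_T$. Hölder's inequality and the tail bound give
$$\mathbb Ec(\widehat T)=O(D),\qquad\Pr(\sigma>t/2)\le4^ne^{-Dt/4}.\tag{4}$$

**Holds.** Step 1 holds at most $\sum_tK_t$ requests, which is at most $2D$ in expectation. Tokens of operations in $T$ account for at most $4|T|\le4D$ holds.

Other tokens account for at most $|W_t|$ holds in phase $t$. We have $|W_t|\le c(W_t)$ and $|W_t|\le nK_t$. By Lemma 2,
$$\sum_t\mathbb E|W_t|\le\sum_t\min\{6D,\ 3nDt/2\}=O(D\log n).$$
The expected number of holds after $\sigma$ is at most $\mathbb Ec(\widehat T)=O(D)$.

**The first $T$-request.** The set $T\cup\widehat T$ covers every edge of $G$, except possibly the pairs of $T$-requests passed by time $\sigma$. We treat the first $T$-request separately.

For $x\in T$, let $F_x$ be the set of $u\notin T$ that occur in a pair $(u,w)$ of $x$ with $w\notin T$. If the first $T$-request is for $x$ and passes by time $\sigma$, add $F_x$ to the cover.

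Before this request, no match has occurred and no operation outside $T$ has spent a token. It can therefore pass in phase $t$ only if $P$ contains no request for an operation of $F_x$. The expected added weight is at most
$$\sum_{x\in T}c_x\sum_t t\,c(F_x)\,e^{-t\,c(F_x)/4}=O(D),$$
because the inner sum over dyadic $t$ is bounded by an absolute constant.

**Later $T$-requests.** Call phase $t$ *active* if $\sigma>t/2$ and at least two $T$-requests arrive by time $2t$. This event is determined by $\mathcal G_t$. Add $W_t\cup U_t$ to the cover for every active phase.

Every later $T$-request passed by time $\sigma$ lies in an active phase $t$. By Lemma 2, its pairs are covered provided that $S_t$ is in the cover. Each $w\in S_t$ spent tokens in two phases $t''<t'<t$ of equal parity. Then $K_{t''}\ge1$ and $K_{t'}\ge1$, and these count requests in disjoint intervals. So phase $t'$ is active, and $w\in W_{t'}$ is in the cover.

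Let $X$ count the $T$-requests up to time $2t$. Then
$$\mathbb E[K_t\mathbf 1\{t\text{ active}\}]\le\mathbb E[X(X-1)]=(2Dt)^2.$$
Also, $K_t$ is independent of the event $\sigma>t/2$. Lemma 2 and (4) now give
$$\mathbb E\big[c(W_t\cup U_t)\mathbf 1\{t\text{ active}\}\big]\le80D\min\{Dt,\ 1,\ 4^ne^{-Dt/4}\}.$$
The phases with $Dt\le1$ or $Dt>12n$ contribute $O(D)$ in total. There are $O(\log n)$ other phases. Hence $\mathbb E\operatorname{vc}(G)=O(D\log n)$. ∎

### A.6 Proof of Theorem 3

Set
$$\delta=1-q,\quad b=\ln(8/\delta),\quad\gamma=\frac{\sqrt{\delta/24}}{b},\quad s=r^2,\quad L=\frac{\gamma m}{r},\quad\theta=\frac bm.$$
Note that $\gamma<1/2$. Take $r$ large enough that $\theta\le1$ and $L\ge96/\delta$.

**Random rates.** Give every key rate $m$ and every basic operation a baseline rate of 1. Choose a uniform line $\Lambda^*$ and independent uniform triples $z^1,\dots,z^s\in\Lambda^*$. For each $i\le s$ and $j\le3$, add an independent request stream of rate $L$ for operation $z^i_j$. Let $\overline B$ and $\overline D$ be the averages of $B$ and $D$ over these rates.

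**The informed cost.** Call $i$ *bad* if $(z_1^i,z_2^{i'},z_3^{i''})$ is admissible for some $(i',i'')\ne(i,i)$. Fix $z^0\in\Lambda^*$ and write $z^i=z^0+\zeta_i(1,1,-2)$, where the $\zeta_i$ are independent and uniform in $\mathbb Z_m$.

Since $m$ is odd, $\zeta_i+\zeta_{i'}-2\zeta_{i''}$ is uniform unless $i=i'=i''$. Each such mixed triple is therefore admissible with probability $r/m$. The expected number of bad indices is at most $s^3r/m=r$.

Take the key $a_{\Lambda^*}$, all basic operations without an added stream, and $z_1^i$ for every bad $i$. A task that avoids the last two groups has triple $z^i$ for some $i$, so it contains $a_{\Lambda^*}$. This set is therefore a transversal.

If $z_1^i=z_1^{i'}$ with $i\ne i'$, both indices are bad. So every added stream on this transversal is the first stream of a bad index. It follows that
$$\overline D\le m+3m+Lr\le5m.\tag{5}$$

**The line stays hidden.** Let $\mathcal E$ be the event that, for every $i$, at most one of its three added streams produces a request by time $\theta$. Then
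$$\Pr(\mathcal E^c)\le3s(L\theta)^2=\delta/8.$$
Condition on the arrival times of all streams, with the added streams indexed by $(i,j)$. These times are independent of $\Lambda^*$ and the $z^i$, and they determine $\mathcal E$.

On $\mathcal E$, the trace up to $\theta$ depends on at most one coordinate of each $z^i$. Whatever $\Lambda^*$ is, these coordinates are independent and uniform. The trace and the policy's decisions up to $\theta$ are thus conditionally independent of $\Lambda^*$.

Let $Y$ be the set of keys with a blocked request by time $\theta$. There are $rm$ keys, so
$$\Pr(\mathcal E,\ a_{\Lambda^*}\in Y)=\frac{\mathbb E[\mathbf 1_{\mathcal E}|Y|]}{rm}\le\frac{\overline B}{rm}.$$
The key $a_{\Lambda^*}$ is unrequested at time $\theta$ with probability $e^{-b}=\delta/8$. Hence
$$\Pr(a_{\Lambda^*}\text{ is never released})\le\frac\delta4+\frac{\overline B}{rm}.\tag{6}$$

**The policy's cost.** Suppose that $\overline B\le\delta rm/8$, so the right side of (6) is at most $3\delta/8$. Fix $i$. By hypothesis, the task formed by $a_{\Lambda^*}$ and $z^i$ stays incomplete with probability at least $\delta$. By Chebyshev's inequality, the three streams of index $i$ each produce at least $L/2$ requests, except with probability at most $12/L\le\delta/8$.

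With probability at least $\delta/2$, some coordinate of $z^i$ is therefore never released and at least $L/2$ requests from the streams of index $i$ are blocked. Different indices have different streams, so
$$\overline B\ge s\cdot\frac L2\cdot\frac\delta2=\frac{\gamma\delta rm}{4}.$$
The same bound holds if $\overline B>\delta rm/8$, because $\gamma<1/2$.

By (5), $\overline B\ge(\gamma\delta r/20)\,\overline D$. Some rate vector therefore has $B\ge(\gamma\delta r/20)D$. Since $n\le2r^7$, the theorem holds with $\alpha_q=\gamma\delta/40$. ∎
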